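# Quantile normalization without a common distribution: minimax recovery of warped arrays in the gene-wise linear model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile normalization forces all arrays to share one distribution, and so erases real differences such as changes in mixture weights. We show that the linear model used to test for differential expression can replace this assumption. Each of $m\ge2$ arrays is distorted by its own unknown increasing function. If the residuals are spherically symmetric and the law of the true data has a positive density, the distortions are identifiable, up to a common scale and a shift in the design space, exactly when no array has leverage one and the design is not a single pair. Given also finite variances, an iterated quantile normalization restores the data consistently. For fixed $m$ and $n$ independent Gaussian genes, whose means and log-variances follow an unknown law with bounded support, we classify the minimax squared error for all designs. When the distortions may depend on the data, it is of exact order $\log\log n/n$ under the above design condition. It does not decay polynomially for a single pair, and does not tend to zero if an array has leverage one.

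*Keywords:* Identifiability; Microarray data analysis; Minimax rate; Normalization; Order statistics; Wasserstein distance

## 1. Introduction

We study the recovery of measurements that have passed through unknown increasing distortions, one for each sample. Gene expression arrays are the leading example. Dyes, hybridization and scanning alter the intensity scale of every array, and these effects must be removed before conditions are compared. The standard tool is the quantile normalization of Bolstad et al. [4], which replaces the $r$th smallest value of each array by the average of these values over the arrays.

Gallón, Loubes and Maza [12] gave this method a statistical foundation. They modeled the arrays as random warps of one distribution, identified the target as a Wasserstein barycenter, and proved consistency and asymptotic normality. Risk bounds and minimax rates for this barycenter are now known [2,7]. It was also observed in [12] that the method fails for mixtures whose weights vary, and a manifold method was proposed to select a better common density.

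The difficulty goes beyond the choice of that density. When the true distributions differ, every common target alters the biological signal, and such global differences do occur [20]. Moreover, any two positive densities are warps of each other. The densities alone therefore cannot tell a technical distortion from a biological change.

Existing remedies add information or restrict the distortions. They use control probes [25], a set of genes presumed invariant [19], replicated spots within an array [11], the assumption that differences between groups are biological [14], or a parametric family of distortions [16,22]. Choosing a scale on which a linear model holds is the idea of Box and Cox [8]. Nonparametric identification results of a related kind use regressors that vary between units [6], or injectivity conditions on conditionally independent measurements [15]. The spherical case without gene effects is a meta-elliptical copula, identified in [10] under a tail condition. To our knowledge, no recovery rate is known for arbitrary array-specific warps together with gene-specific means and variances.

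In this paper we use the fact that the *same genes* appear on every array. The linear model behind gene-wise $t$-tests [23], which [12] applies after normalization, has a symmetry: reflecting a residual does not change the law of the data. This is the basis of rotation tests [18]. We show that, outside two kinds of degenerate design, every nonlinear warp breaks this symmetry. Quantile normalization of each array against its own mirror image then removes the warps.

Our main result, Theorem 3, concerns independent Gaussian genes with bounded means and log-variances. Three replicates, or two conditions with two arrays each, suffice to restore the whole data matrix with expected total squared error $O(\log\log n)$, up to a common scale and a shift in the design space. All genes may be differentially expressed. Knowing the true distributions would not improve this rate for a rank-based method.

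The article is organized as follows. Section 2 describes the model and settles identifiability. Section 3 presents the method and its consistency. Section 4 gives the minimax rates. Section 5 applies them to differential expression, and Section 6 concludes. The proofs are in Appendix A.

## 2. Statistical model for warped arrays

Fix $m\ge2$. Let $Y_j=(Y_{1j},\dots,Y_{mj})^\top$ be the true expression levels of gene $j$, for $j=1,\dots,n$. We observe

$$X_{ij}=H_i(Y_{ij}),\tag{1}$$

where each warp $H_i:\mathbb R\to\mathbb R$ is continuous and strictly increasing. Warps may differ systematically between conditions. We assume that there are no ties within an array. The rank $r_{ij}$ of $X_{ij}$ in array $i$ is then also the rank of $Y_{ij}$.

Let $V\subset\mathbb R^m$ be the known column space of the design matrix. Let $P$ be the law of a gene, with marginal distribution functions $F_1,\dots,F_m$. These need not be equal. We consider two assumptions.

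**A1.** $P$ has a positive density, and is invariant under every orthogonal map that fixes $V$ pointwise.

**A2.** For a given $B>1$, $P$ belongs to the class $\mathcal P(B)$ of laws

$$P=\int\mathcal N(\mu,\sigma^2I_m)\,dG(\mu,\sigma),$$

where $G$ is any probability measure on $\{\mu\in V,\ |\mu|\le B,\ 1\le\sigma\le B\}$.

Assumption A2 implies A1. The bound $\sigma\ge1$ only fixes the unit, and any dependence between means and variances is allowed.

We call array $i$ *saturated* if the $i$th coordinate vector belongs to $V$, that is, if the array has leverage one. We call the design a *single pair* if $m=2$ and $V$ is spanned by $(1,1)$ or by $(1,-1)$. A design is *regular* if it has no saturated array and is not a single pair. In particular, a comparison of groups is regular when $m\ge3$ and every group has at least two arrays.

Replacing $Y_j$ by $\lambda Y_j+b$, with $\lambda>0$ and $b\in V$, preserves A1 and can be absorbed in the warps. For regular designs this is the only ambiguity.

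**Theorem 1.** *The following property holds if and only if the design is regular. Whenever the laws of $Y$ and $Y'$ satisfy A1, and $(H_i(Y_i))_i$ and $(H'_i(Y'_i))_i$ have the same law for fixed warps $H_i,H_i'$, there exist $\lambda>0$ and $b\in V$ such that*

$$H_i(y)=H_i'(\lambda y+b_i),\qquad y\in\mathbb R,\quad i=1,\dots,m.$$

For a regular design, choose a unit vector $w\perp V$ with no zero coordinate, and with $|w_1|\neq|w_2|$ if $m=2$. This is possible because $V^\perp$ is not a finite union of proper subspaces. Set

$$R=I_m-2ww^\top.\tag{2}$$

This reflection fixes $V$, so it preserves $P$ under A1. All its off-diagonal entries are nonzero, and each of its rows has at least two nonzero entries. For two conditions with two arrays each, one can take $w=(1,-1,1,-1)^\top/2$.

## 3. The mirror quantile normalization method

Let the design be regular. Write $\gamma$ for the standard Gaussian law, $\Phi$ for its distribution function, and

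$$a_{r,n}=n\int_{(r-1)/n}^{r/n}\Phi^{-1}(u)\,du$$

for the normal scores. For an $m\times n$ matrix $Z$, let $(MZ)_{ij}$ be the $r_{ij}$th smallest entry in row $i$ of $RZ$. The method is

$$Z^0_{ij}=a_{r_{ij},n},\qquad Z^{t+1}=\tfrac12\,(Z^t+MZ^t).\tag{3}$$

Thus each step reflects the data and quantile normalizes every array with its mirror image. For two replicates, (2) would exchange the arrays, and one such step applied to $X$ would be the method of [4]. Alternating orthogonal and marginal transformations is also used in Gaussianization [9], where the target law is prescribed. Here it is unknown.

Let $\langle Z,Z'\rangle_n=n^{-1}\sum_{i,j}Z_{ij}Z'_{ij}$, with norm $\|\cdot\|_n$. Let $P_n$ be the empirical law of $Y_1,\dots,Y_n$, let $\bar Y$ be its mean, and let $Y^c$ be the matrix with columns $Y_j-\bar Y$. Denoting the Wasserstein distance by $W_2$, we have for any $R$-invariant $P$

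$$\varepsilon_n:=\|MY^c-Y^c\|_n\le2W_2(P_n,P).$$

Indeed, $\varepsilon_n^2$ is the sum of the squared distances between the marginals of the centered law $P_n$ and those of its reflection, and centering does not increase $W_2$.

**Theorem 2.** *Let the design be regular, and let $P$ satisfy A1 and have a finite second moment. Consider any sequence of data with $W_2(P_n,P)\to0$, and any warps. If $t_n\to\infty$ and $t_n\varepsilon_n\to0$, there are numbers $\lambda_n$, eventually bounded away from $0$ and $\infty$, such that for every $\eta>0$,*

$$\frac1n\,\#\left\{j:\ \left|Z^{t_n}_j-\lambda_n(Y_j-\bar Y)\right|>\eta\right\}\longrightarrow0 .$$

The theorem is deterministic, so it does not require independent genes. For independent genes under A2, we have $\mathbf E\varepsilon_n^2=O(\log\log n/n)$; see the remark after Lemma 2. Any $t_n\to\infty$ with $t_n=o(\sqrt{n/\log\log n})$ then gives the conclusion in probability.

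## 4. Normalization as a minimax problem

We measure the error of a normalized matrix $Z$ up to the unavoidable ambiguity:

$$\mathcal L(Z,Y)=\inf_{\lambda\ge0,\ b\in V}\ \frac1n\sum_{j=1}^n|\lambda Z_j+b-Y_j|^2 .$$

For independent genes with law $P$, the minimax risk is

$$\mathcal R_n=\inf_{Z}\ \sup_{P\in\mathcal P(B)}\ \sup_{H}\ \mathbf E\,\mathcal L(Z(X),Y).$$

Here the warps may depend on $Y$, as when a scanner is adjusted to the array that it reads.

**Theorem 3.** *Fix $m\ge2$, $V$ and $B>1$. There are constants $c,C>0$ such that the following hold for all large $n$.*

*(a) If the design is regular, then*

$$c\,\frac{\log\log n}{n}\le\mathcal R_n\le C\,\frac{\log\log n}{n}.$$

*(b) If an array is saturated, then $c\le\mathcal R_n\le C$.*

*(c) If the design is a single pair, then $n^\eta\mathcal R_n\to\infty$ for every $\eta>0$.*

The lower bound in (a) is obtained at one known law $P$. It uses warps that depend on $Y$; with fixed warps it applies to all rank-based methods. The lower bounds in (b) and (c) use fixed warps.

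The upper bound is attained by a variant of (3) that includes a projection. We represent the current quantile functions on the scale of normal scores, as $g=(g_1,\dots,g_m)\in L^2(\gamma)^m$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put $\iota(x)=(x,\dots,x)$ and

$$\mathcal K=\Big\{g:\ \text{each }g_i\text{ is nondecreasing and }L\text{-Lipschitz},\ \int g_i\,d\gamma=0,\ \langle g,\iota\rangle=m\Big\}.$$

Let $\mathcal K_n$ consist of the elements of $\mathcal K$ that are affine between consecutive multiples of $1/n$ and constant on each side of $[-\lceil\log n\rceil,\lceil\log n\rceil]$. The projection $\Pi$ onto this compact convex set is a quadratic program with $O(mn\log n)$ variables.

For a set $J$ of genes, let $r^J_{ij}$ be the ranks within $J$. Multiply the matrix $\big(g_i(a_{r^J_{ij},|J|})\big)_{i\le m,\,j\in J}$ by $R$, and let $(S_Jg)_i$ be the empirical quantile function of its $i$th row, composed with $\Phi$. Starting from any fixed $g^0\in\mathcal K_n$, set

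$$g^t=\Pi\Big(\tfrac12\big(g^{t-1}+S_{J_t}g^{t-1}\big)\Big),\quad 1\le t\le\tau:=\lceil\log^2n\rceil,\qquad \hat Z_{ij}=g_i^\tau(a_{r_{ij},n}).\tag{4}$$

Let $C_0=C_0(m,B)\ge1$ be the constant of Lemma 2. For $P\in\mathcal P(B)$ with mean $\mu_P\in V$, the target is

$$g_i^*=\lambda_P\,\big(F_i^{-1}\circ\Phi-\mu_{P,i}\big),$$

where $\lambda_P$ is determined by $\langle g^*,\iota\rangle=m$. We shall see that $1/C_0\le\lambda_P\le1$. Put

$$\mathcal E_P=\frac1n\sum_{j=1}^n\big|\hat Z_j-\lambda_P(Y_j-\mu_P)\big|^2,$$

so that $\mathcal L(\hat Z,Y)\le C_0^2\,\mathcal E_P$.

**Proposition 1.** *Let the design be regular and $L\ge2C_0$. There are $C$ and $n_0$, depending only on $m,w,B,L$, such that the following hold for $n\ge n_0$ and all $P\in\mathcal P(B)$.*

*(i) Let the genes be independent with law $P$, and let the $J_t$ be fixed disjoint sets of sizes $\lfloor n/(2(\tau-t+1)^2)\rfloor$. Then $\mathbf E\,\mathcal E_P\le C\log\log n/n$.*

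*(ii) If every $J_t$ contains all the genes, then for every matrix $Y$ without ties,*

$$\mathcal E_P\le C\big(W_2^2(P_n,P)+n^{-2}\big).$$

By (i), the expected number of genes restored with an error larger than $\eta$ is $O(\eta^{-2}\log\log n)$. Part (ii) shows stability under misspecification: data within Wasserstein distance $\delta$ of the model are restored with root mean squared error $O(\delta+1/n)$.

Both parts rest on a global contraction property. Let $Y\sim P$ and $N_i=\Phi^{-1}(F_i(Y_i))$. Write $g(N)=(g_i(N_i))_i$, and let $(Sg)_i$ be the quantile function of $(Rg(N))_i$, composed with $\Phi$.

**Proposition 2.** *Let the design be regular and $L\ge2C_0$. There is $\rho=\rho(m,w,B,L)<1$ such that*

$$\|Sg-g^*\|\le\rho\,\|g-g^*\|\qquad\text{for all }P\in\mathcal P(B),\ g\in\mathcal K .$$

The inequality with $\rho=1$ is the coupling argument that Tanaka [24] introduced for Kac's model. What has to be proved is a strict gap, uniform over all the mixtures and over the whole of $\mathcal K$.

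## 5. Application to identification of differentially expressed genes

Consider first the mixtures of Case 4 in [12], taking a common variance for the components. Genes fall into three expression classes. Some change class between conditions, so the mixture weights change. Any method that gives all arrays the same empirical distribution, including the quantile and manifold normalizations, satisfies

$$\mathcal L(Z,Y)\ge\tfrac12W_2^2(\nu_i,\nu_k),$$

where $\nu_i$ is the empirical law of row $i$ of $Y^c$. This follows from the triangle inequality, since the centered rows of $\lambda Z+b$ have one law. The error therefore stays positive in the limit unless $F_i$ and $F_k$ are translates. By Theorem 3, the defect can be repaired for a regular design, whereas no method is uniformly consistent if an array is saturated.

Now let $v\in V$ be a unit contrast. Gene $j$ has parameters $(\mu_j,\sigma_j)\sim G$, and is *null* if $\Delta_j=v^\top\mu_j$ vanishes. The unidentified shift affects this contrast through one number, which can be estimated when most genes are null.

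For a law $\Gamma$ on $[-2B,2B]\times[0,B]$, let $Q_\Gamma$ be the law of $(d+s\xi,s\xi')$, where $(d,s)\sim\Gamma$ and $\xi,\xi'\sim\gamma$ are independent. Let $\hat\Gamma$ minimize the $W_2$ distance from $Q_\Gamma$ to the empirical law of the pairs $(v^\top\hat Z_j,w^\top\hat Z_j)$. Let $\hat\delta$ be a median of its first marginal. With $\mathrm{sd}(y)^2=\mathrm{dist}(y,V)^2/(m-\dim V)$, put

$$\hat t_j=\frac{v^\top\hat Z_j-\hat\delta}{\mathrm{sd}(\hat Z_j)},\qquad t_j=\frac{v^\top Y_j}{\mathrm{sd}(Y_j)}.$$

Let $\hat p_j$ and $p_j$ be the corresponding two-sided Student $p$-values, with $m-\dim V$ degrees of freedom.

**Corollary 1.** *In the setting of Proposition 1(i), fix $G$ with $\Pr(\Delta_j=0)>1/2$. Then $n^{-1}\sum_j|\hat p_j-p_j|\to0$ in probability. If the Benjamini–Hochberg procedure [1] at level $\alpha$ makes $D$ discoveries from the $\hat p_j$, at most $\alpha D+o_P(n)$ of them are false.*

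Thus the false discovery proportion is asymptotically at most $\alpha$ when $D/n$ stays bounded away from zero. The changed genes may all move in one direction, and may include all genes in some range of mean expression.

## 6. Conclusions

Under a regular design, the symmetry of the gene-wise linear model separates array distortions from biological changes of distribution, up to a scale and a shift in the design space. Repeated quantile normalization against a mirror image carries out this separation. For bounded Gaussian mixtures, its projected batch version is minimax rate optimal.

The rate is proved for (4), while for the simpler iteration (3) we prove consistency only. The constants are not optimized and may grow quickly with $m$ and $B$. We have not studied the numerical performance of either method.

## Appendix A

A map $T:\mathbb R^m\to\mathbb R^m$ is *coordinatewise* if $T(y)=(T_i(y_i))_i$. The letters $c,C$ denote positive constants that may change from line to line. We use three published results.

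- **Gaussian isoperimetry** [5]. Under $\mathcal N(\mu,\sigma^2I_m)$, the $s$-neighborhood of a set of measure $u$ has measure at least $\Phi(\Phi^{-1}(u)+s/\sigma)$.
- **Gaussian Poincaré inequality.** A $1$-Lipschitz function of a standard Gaussian vector has variance at most one.
- **Empirical Gaussian measures** [3, Corollary 6.14]. If $\gamma_n$ is the empirical law of $n\ge3$ independent standard Gaussian variables, then

$$c\,\frac{\log\log n}{n}\le\omega_n:=\mathbf E\,W_2^2(\gamma_n,\gamma)\le C\,\frac{\log\log n}{n}.\tag{A.1}$$

### A.1. Identifiability and consistency

**Lemma 1.** *Let $R$ be as in (2) for a regular design. Let $Y$ have a positive density and an $R$-invariant law. Let $T$ be coordinatewise and nondecreasing, and put $Y'=T(Y)$. Suppose that either*

*(a) the law of $Y'$ is $R$-invariant, or*

*(b) $Y$ and $Y'$ are square integrable, and $(RY')_i$ has the law of $Y'_i$ for each $i$.*

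*Then $T(y)=\lambda y+b$ for some $\lambda\ge0$ and $b\in\mathbb R^m$.*

In case (a), identity (A.2) below also follows from McCann's uniqueness theorem for monotone maps [21]. We give a direct argument for both cases.

**Proof.** Put $\psi_i(x)=\int_0^xT_i$ and $\Psi(y)=\sum_i\psi_i(y_i)$, with convex conjugate $\Psi^*=\sum_i\psi_i^*$. Since $T(y)\in\partial\Psi(y)$,

$$\Psi(Y)+\Psi^*(Y')=Y^\top Y'=(RY)^\top RY'.$$

Fenchel's inequality therefore gives

$$0\le\Psi(RY)+\Psi^*(RY')-(RY)^\top RY'=D_1+D_2,$$

where $D_1=\Psi(RY)-\Psi(Y)$ and $D_2=\Psi^*(RY')-\Psi^*(Y')$.

In case (a), $D_1$ and $D_2$ are almost surely finite. Each has a symmetric law, because $R^2=I_m$. Thus $\arctan D_1+\arctan D_2$ is nonnegative and has mean zero, so $D_1+D_2=0$ almost surely.

In case (b), the bound $|\psi_i(x)|\le|x|(|T_i(x)|+|T_i(0)|)$ shows that $\psi_i(Y_i)$ is integrable. So is $\psi_i^*(Y_i')=Y_iY_i'-\psi_i(Y_i)$. Equality of the marginals gives $\mathbf ED_1=\mathbf ED_2=0$, and again $D_1+D_2=0$ almost surely.

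Hence $RY'\in\partial\Psi(RY)$ almost surely. As $Y$ has a positive density and each $T_i$ has at most countably many jumps,

$$RT(y)=T(Ry)\qquad\text{for almost every }y.\tag{A.2}$$

Convolution with a smooth, radial, compactly supported kernel preserves both (A.2) and the coordinatewise form. For the smoothed map $\tilde T$ we obtain

$$\sum_kR_{ik}\tilde T_k(y_k)=\tilde T_i\Big(\sum_kR_{ik}y_k\Big).$$

Choose $k\ne l$ with $R_{ik}R_{il}\ne0$, and differentiate in $y_k$ and $y_l$. This gives $\tilde T_i''=0$. Letting the kernel shrink and using monotonicity, we find $T_i(x)=\lambda_ix+b_i$ with $\lambda_i\ge0$. Finally, (A.2) gives $R_{ik}(\lambda_i-\lambda_k)=0$, so the slopes are equal. □

**Proof of Theorem 1.** Let the design be regular. The ranges of $H_i$ and $H_i'$ are open intervals whose closures equal the support of the same law, so they coincide. Hence $T_i=(H_i')^{-1}\circ H_i$ is an increasing homeomorphism of $\mathbb R$, and $T(Y)$ has the law of $Y'$. Lemma 1(a) gives $T(y)=\lambda y+b$ with $\lambda>0$.

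Let $O$ be the identity on $V$ and minus the identity on $V^\perp$. By A1, $\lambda Y+b$ and $\lambda Y+Ob$ have the same law. Thus $Ob=b$, which means $b\in V$.

Conversely, if array $i$ is saturated, let $T$ apply $x\mapsto x+x^3$ to that coordinate only. For a single pair, let $T$ apply it to both coordinates. In each case $T$ is a nonlinear diffeomorphism that commutes with all orthogonal maps fixing $V$ pointwise. It therefore preserves A1. Taking $Y'=T(Y)$, $H=T$ and $H'$ equal to the identity shows that the property fails. □

**Proof of Theorem 2.** Orthogonality of $R$ and the rearrangement inequality give

$$\|MZ\|_n=\|Z\|_n,\qquad\langle MZ,MZ'\rangle_n\ge\langle Z,Z'\rangle_n.\tag{A.3}$$

In particular, $M$ is $1$-Lipschitz. Every row of $Z^t$ is centered and is a nondecreasing function of the ranks, and $\|Z^t\|_n\le\|Z^0\|_n\le\sqrt m$.

*Step 1: the iterates become almost fixed.* We use the standard argument for averaged iterations [17]. The parallelogram identity gives

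$$\|Z^t-MZ^t\|_n^2=4\big(\|Z^t\|_n^2-\|Z^{t+1}\|_n^2\big).$$

The left side equals $4\|Z^{t+1}-Z^t\|_n^2$, which is nonincreasing in $t$. Summing, we obtain

$$\|Z^t-MZ^t\|_n^2\le\frac{4m}{t+1}.\tag{A.4}$$

*Step 2: the iterates do not collapse.* By (A.3),

$$\langle MZ^t,Y^c\rangle_n\ge\langle MZ^t,MY^c\rangle_n-\sqrt m\,\varepsilon_n\ge\langle Z^t,Y^c\rangle_n-\sqrt m\,\varepsilon_n.$$

Since $t_n\varepsilon_n\to0$, it follows that

$$\liminf_n\,\langle Z^{t_n},Y^c\rangle_n\ge\lim_n\,\langle Z^0,Y^c\rangle_n=\sum_i\int_0^1\Phi^{-1}F_i^{-1}>0.$$

Hence $\lambda_n=\langle Z^{t_n},Y^c\rangle_n/\|Y^c\|_n^2$ is eventually bounded away from $0$ and $\infty$.

*Step 3: identification of the limit.* Let $q_i^n$ be the quantile function of row $i$ of $Z^{t_n}$. These functions are monotone and bounded in $L^2(0,1)$. By Helly's theorem, every subsequence has a further subsequence along which $q_i^n\to q_i$ at all continuity points of $q_i$, and weakly in $L^2$. In particular, $q_i\in L^2$ and $\int q_i=0$. Put $T_i=q_i\circ F_i$.

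By Skorokhod's representation, take $\xi^n\sim P_n$ and $\xi\sim P$ with $\xi^n\to\xi$ almost surely. The column of $Z^{t_n}$ attached to $\xi^n$ is

$$\zeta^n=\big(q_i^n(F_{n,i}(\xi_i^n))\big)_i,$$

where $F_{n,i}$ is the $i$th marginal distribution function of $P_n$. Now $F_{n,i}\to F_i$ uniformly, and $F_i(\xi_i)$ is almost surely a continuity point of $q_i$. Monotonicity then gives $\zeta^n\to T(\xi)$ almost surely.

The left side of (A.4), at $t=t_n$, is the sum over $i$ of the squared $W_2$ distances between the laws of $\zeta_i^n$ and $(R\zeta^n)_i$. So $T(\xi)$ and $RT(\xi)$ have the same marginals. Lemma 1(b) and centering give $T(\xi)=\lambda(\xi-\mathbf E\xi)$.

The quantile functions of the rows of $Y^c$ converge strongly in $L^2$, and the $q_i^n$ converge weakly. Hence $\lambda_n\to\lambda$, and $\zeta^n-\lambda_n(\xi^n-\bar Y)\to0$ almost surely. The first subsequence was arbitrary, which proves the theorem. □

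### A.2. The contraction property

Write $\theta=(\mu,\sigma)$ and $P_\theta=\mathcal N(\mu,\sigma^2I_m)$.

**Lemma 2.** *There is $C_0=C_0(m,B)\ge1$ with the following property. If $Y\sim P\in\mathcal P(B)$ and $f:\mathbb R^m\to\mathbb R$ is $\Lambda$-Lipschitz, then the quantile function of $f(Y)$, composed with $\Phi$, is $C_0\Lambda$-Lipschitz. Moreover,*

$$1\le(F_i^{-1}\circ\Phi)'\le C_0.\tag{A.5}$$

**Proof.** Let $I=\Phi'\circ\Phi^{-1}$. This function is concave and symmetric about $1/2$, and is comparable to $u\sqrt{\log(1/u)}$ on $(0,1/2]$.

Choose $p>1$ with $p/B^2>p-1$. The ratios $dP_\theta/dP_{\theta'}$ are then bounded in $L^p(P_{\theta'})$, uniformly over the parameter set. With $\kappa=1-1/p$, Hölder's inequality gives $P_\theta(A)\le CP_{\theta'}(A)^\kappa$ for every Borel set $A$. Integrating in either parameter, we get

$$P_\theta(A)\le CP(A)^\kappa,\qquad P(A)\le CP_\theta(A)^\kappa.$$

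We claim that

$$\int I(P_\theta(A))\,dG(\theta)\ge c\,I(P(A)).\tag{A.6}$$

By symmetry, assume $0<a=P(A)\le1/2$. If $a$ is below a small constant $a_0$, then $P_\theta(A)\le a^{\kappa/2}\le1/2$. Hence $I(P_\theta(A))\ge cP_\theta(A)\sqrt{\log(1/a)}$, and integration gives (A.6). If $a\ge a_0$, both $P_\theta(A)$ and $P_\theta(A^c)$ are bounded below by a positive constant, and (A.6) follows again.

Let $F$ be the distribution function of $f(Y)$, with $\Lambda>0$. The set $\{f\le x+s\}$ contains the $s/\Lambda$-neighborhood of $\{f\le x\}$. Gaussian isoperimetry, Fatou's lemma and (A.6) give $F'\ge I(F)/(C_0\Lambda)$ almost everywhere. On the interval $\{0<F<1\}$, the monotone function $\Phi^{-1}\circ F$ therefore increases by at least $s/(C_0\Lambda)$ over a length $s$. Inverting proves the first assertion.

Taking $f(y)=y_i$ gives the upper bound in (A.5). The lower bound follows from $\sigma\ge1$ and the concavity of $I$:

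$$F_i'(x)=\int\sigma^{-1}I\big(P_\theta(y_i\le x)\big)\,dG(\theta)\le I(F_i(x)).\qquad\square$$

By (A.5) and Gaussian integration by parts, $\lambda_P\in[1/C_0,1]$. Thus each $g_i^*$ is $C_0$-Lipschitz, $g^*\in\mathcal K$, and $\|g^*\|\le C_0\sqrt m$.

*Remark.* For independent genes under A2, the $i$th rows of $Y$ and of $RY$ are both samples from $F_i$, which is a $C_0$-Lipschitz image of $\gamma$. Hence $\mathbf E\varepsilon_n^2\le4mC_0^2\omega_n$, as stated in Section 3.

The next lemma is a quantitative form of the fact that (A.2) has only affine solutions.

**Lemma 3.** *For a regular design there is $c=c(m,w,B)>0$ such that, for $Y\sim P\in\mathcal P(B)$ and all coordinatewise Lipschitz maps $T$ and $h$,*

$$\mathbf E|RT(Y)-h(RY)|^2\ge c\inf_{a\in\mathbb R,\ b\in\mathbb R^m}\mathbf E|T(Y)-aY-b|^2 .$$

**Proof.** *Step 1: one Gaussian component.* Let $Y=\mu+\sigma\xi$ with $\xi$ standard Gaussian, so that $RY=\mu+\sigma R\xi$. Expand

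$$T_k(\mu_k+\sigma x)=\sum_{l\ge0}u_{lk}\mathrm H_l(x)$$

in orthonormal Hermite polynomials, and put $u_l=(u_{lk})_k\in\mathbb R^m$. Let $A_l$ be the matrix with entries $(R_{ik})^{l+1}$. Mehler's formula gives

$$\mathbf E\big[\mathrm H_l(\xi_k)\mid(R\xi)_i\big]=(R_{ik})^l\,\mathrm H_l((R\xi)_i).$$

The conditional expectation of $(RT(Y))_i$ given $(RY)_i$ therefore has Hermite coefficients $(A_lu_l)_i$. It is the best approximation by a function of $(RY)_i$, and $|RT|=|T|$. Hence

$$\mathbf E_\theta|RT(Y)-h(RY)|^2\ge\sum_{l\ge0}\big(|u_l|^2-|A_lu_l|^2\big).$$

The term $l=0$ vanishes. The matrix $A_1$ is symmetric and doubly stochastic, and $A_1^2$ has positive entries. So $A_1$ fixes the constant vectors and has norm less than one on their orthogonal complement.

For $l\ge2$, the absolute row and column sums of $A_l$ are at most $\max_{i,k}|R_{ik}|$, and so is its operator norm. This maximum is less than one, since each row of $R$ is a unit vector with at least two nonzero entries. Writing $\bar u_1$ for the projection of $u_1$ on the constant vectors, we conclude that

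$$\mathbf E_\theta|RT(Y)-h(RY)|^2\ge c\Big(|u_1-\bar u_1|^2+\sum_{l\ge2}|u_l|^2\Big)=c\,d_\theta^2.\tag{A.7}$$

Here $d_\theta$ is the distance in $L^2(P_\theta)$ from $T$ to $\mathcal A=\{y\mapsto ay+b: a\in\mathbb R,\ b\in\mathbb R^m\}$.

*Step 2: combining the components.* Let $\ell_\theta\in\mathcal A$ attain $d_\theta$. The densities of the $P_\theta$ are uniformly bounded below on $[0,1]^m$. Since $\mathcal A$ is finite dimensional and the second moments of the $P_\theta$ are bounded,

$$\mathbf E_\theta|\ell_\theta(Y)-\ell_{\theta'}(Y)|^2\le C\int_{[0,1]^m}|\ell_\theta-\ell_{\theta'}|^2\le C\,(d_\theta^2+d_{\theta'}^2).$$

Choose $\theta'$ with $d_{\theta'}^2\le\int d_\theta^2\,dG$. Then $\mathbf E|T(Y)-\ell_{\theta'}(Y)|^2\le C\int d_\theta^2\,dG$. Integrating (A.7) finishes the proof. □

**Proof of Proposition 2.** Put

$$T_i=g_i\circ\Phi^{-1}\circ F_i,\qquad h_i=(Sg)_i\circ\Phi^{-1}\circ F_i,\qquad U=RY,\qquad U'=RT(Y).$$

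By (A.5), $T$ is $L$-Lipschitz. Lemma 2 then shows that $(Sg)_i$ and $h_i$ are $\Lambda$-Lipschitz, with $\Lambda=C_0L$. Since $U\sim P$, the variables $h_i(U_i)$ and $U_i'$ have the same law. Using $R\mu_P=\mu_P$, we have

$$\|g-g^*\|^2=\mathbf E|U'-\lambda_P(U-\mu_P)|^2,\qquad\|Sg-g^*\|^2=\mathbf E|h(U)-\lambda_P(U-\mu_P)|^2.$$

Subtracting and using the equality of the marginals gives

$$\|g-g^*\|^2-\|Sg-g^*\|^2=2\lambda_P\,\mathbf E\big[U^\top(h(U)-U')\big].\tag{A.8}$$

We bound the right side by the usual stability argument for Lipschitz transport maps; see [13]. The function $\chi_i(x)=\int_0^xh_i$ is convex and has a $\Lambda$-Lipschitz derivative. Its conjugate therefore satisfies

$$\chi_i^*(z)-\chi_i^*(h_i(u))\ge u\,(z-h_i(u))+\frac{(z-h_i(u))^2}{2\Lambda}.$$

Substitute $(u,z)=(U_i,U_i')$. The two terms on the left are integrable and have the same law. Taking expectations and summing over $i$ yields

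$$\mathbf E\big[U^\top(h(U)-U')\big]\ge\frac1{2\Lambda}\,\mathbf E|RT(Y)-h(RY)|^2.\tag{A.9}$$

As $\mathbf ET(Y)=0$, Lemma 3 bounds the last expectation below by $c\inf_a\|g-ag^*\|^2$.

It remains to remove the scale $a$. We have $\langle g-ag^*,\iota\rangle=m(1-a)$ and $\|\iota\|=\sqrt m$. Hence

$$\|g-g^*\|\le\|g-ag^*\|+|1-a|\,\|g^*\|\le(1+C_0)\,\|g-ag^*\|.$$

Together with (A.8), (A.9) and $\lambda_P\ge1/C_0$, this gives $\|Sg-g^*\|^2\le(1-c)\|g-g^*\|^2$. □

### A.3. Upper and lower bounds

**Proof of Proposition 1.** *Step 1: discretization.* Interpolate $g^*$ linearly at the knots of $\mathcal K_n$, and extend it by constants. The error in $L^2(\gamma)^m$ is $O(1/n)$, by the Lipschitz bound and the Gaussian tails. Center the result and multiply it by $1+O(1/n)$ to meet the linear constraints. Since $L\ge2C_0$, this gives an element of $\mathcal K_n$ for large $n$. Thus $\|\Pi g^*-g^*\|\le C/n$.

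*Step 2: one iteration.* Put $N_{ij}=\Phi^{-1}(F_i(Y_{ij}))$. For a set $J$ of genes, let $\alpha_J^2$ be the sum over $i$ of the squared $W_2$ distances between $\gamma$ and the empirical law of $(N_{ij})_{j\in J}$. Let $\beta_J(g)^2$ be the corresponding sum for the law of $(Rg(N))_i$ under $P$ and the empirical law of $((Rg(N_j))_i)_{j\in J}$.

The normal scores are averages of $\Phi^{-1}$ over cells, so Jensen's inequality gives

$$\frac1{|J|}\sum_i\sum_{j\in J}\big(a_{r^J_{ij},|J|}-N_{ij}\big)^2\le\alpha_J^2.$$

For $g\in\mathcal K$, the triangle inequality now yields $\|S_Jg-Sg\|\le L\alpha_J+\beta_J(g)$. The projection $\Pi$ is $1$-Lipschitz. With $\bar\rho=(1+\rho)/2$, Proposition 2 therefore gives

$$\|g^t-g^*\|\le\bar\rho\,\|g^{t-1}-g^*\|+L\alpha_{J_t}+\beta_{J_t}(g^{t-1})+C/n.\tag{A.10}$$

*Step 3: the output.* Let $a$ be the step function on $(0,1)$ with values $a_{r,n}$, and let $\hat N_i$ be the empirical quantile function of $(N_{ij})_{j\le n}$. Then

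$$\mathcal E_P=\sum_i\int_0^1\big(g_i^\tau\circ a-g_i^*\circ\hat N_i\big)^2.$$

The function $a$ is the orthogonal projection of $\Phi^{-1}$ on the step functions with these cells. So it is at least as close to $\Phi^{-1}$ as $\hat N_i$ is. Replacing $a$ and $\hat N_i$ by $\Phi^{-1}$, we get

$$\sqrt{\mathcal E_P}\le\|g^\tau-g^*\|+2L\,\alpha_{\{1,\dots,n\}}.\tag{A.11}$$

Also $\|g^0-g^*\|\le2L\sqrt m$, and $\bar\rho^{\,\tau}\le1/n$ for large $n$.

*Step 4: part (i).* The batches exist because $\sum_{k\ge1}1/(2k^2)<1$. The iterate $g^{t-1}$ depends only on ranks within earlier batches, so it is independent of the genes in $J_t$. Conditionally on it, Lemma 2 shows that the variables defining $\beta_{J_t}(g^{t-1})$ are, for each $i$, independent copies of a $C_0L$-Lipschitz function of a standard Gaussian variable. By (A.1),

$$\mathbf E\big[\alpha_{J_t}^2+\beta_{J_t}(g^{t-1})^2\big]\le C\omega_{|J_t|}\le C(\tau-t+1)^2\,\frac{\log\log n}{n}.$$

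Iterating (A.10) and applying Minkowski's inequality gives

$$\big(\mathbf E\|g^\tau-g^*\|^2\big)^{1/2}\le\frac Cn+C\sqrt{\frac{\log\log n}{n}}\ \sum_{k\ge0}(k+1)\bar\rho^{\,k}.$$

Part (i) follows from (A.11) and (A.1).

*Step 5: part (ii).* The map $Y\mapsto N$ is $1$-Lipschitz, and $Y\mapsto Rg(N)$ is $L$-Lipschitz. When $J$ contains all the genes, we thus have $\alpha_J\le W_2(P_n,P)$ and $\beta_J(g)\le LW_2(P_n,P)$ for every $g\in\mathcal K$. Now apply (A.10) and (A.11). □

**Proof of Theorem 3.** The upper bound in (a) follows from Proposition 1(i). The upper bound in (b) follows by taking $\lambda=0$ and $b=0$ in the loss.

*Lower bound in (a).* Take $P=\mathcal N(0,I_m)$, and choose warps with $X_{ij}=r_{ij}$. Any estimator $Z$ is then a function of the ranks. Given the ranks, the matrices with columns $\lambda Z_j+b$ lie in a fixed subspace of dimension at most $1+\dim V\le m$. If $\Sigma$ is the conditional covariance of $Y\in\mathbb R^{mn}$, it follows that

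$$n\,\mathbf E[\mathcal L(Z,Y)\mid\text{ranks}]\ge\operatorname{tr}\Sigma-m\|\Sigma\|_{\rm op}.$$

The order statistics are independent of the ranks, and sorting is $1$-Lipschitz. The Poincaré inequality thus gives $\|\Sigma\|_{\rm op}\le1$. If $\gamma_n'$ is an independent copy of $\gamma_n$, convexity of $W_2^2$ in its second argument gives

$$\operatorname{tr}\Sigma=\frac{mn}2\,\mathbf E\,W_2^2(\gamma_n,\gamma_n')\ge\frac{mn}2\,\omega_n.$$

Hence $\mathcal R_n\ge m(\omega_n/2-1/n)$, and (A.1) applies.

*A two-point bound.* Suppose that samples from $P,P'\in\mathcal P(B)$ can be coupled so that $Y_j'=T(Y_j)$ for all $j$, with probability tending to one. Here $T$ is a coordinatewise warp, and $P$ and $T$ may depend on $n$. Apply the warp $T$ to $Y$ and the identity to $Y'$. On this event the observations agree, and so does the estimator $Z$.

Let $y,y',z$ be the centered first rows of $Y,Y',Z$, with the Euclidean norm divided by $\sqrt n$. Then $\mathcal L(Z,Y)\ge\|y\|^2\sin^2\angle(y,z)$, and likewise for $Y'$; we set the sine to one if $z=0$. The sine of the angle between lines satisfies the triangle inequality. Consequently, if $\|y\|,\|y'\|\ge c$ and $\sin\angle(y,y')\ge\delta_n$ with probability tending to one, then

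$$\mathcal R_n\ge c\,\delta_n^2.\tag{A.12}$$

*Lower bound in (b).* Suppose that the first array is saturated. Take $P=\mathcal N(0,I_m)$, and obtain $P'$ by adding an independent random sign to the first coordinate. Both laws belong to $\mathcal P(B)$ and have independent coordinates. They are thus related by a warp of the first coordinate. This warp is not affine, because the first marginal of $P'$ is not Gaussian. By the law of large numbers, (A.12) holds with a constant $\delta_n>0$.

*Lower bound in (c).* After changing the sign of one array if needed, $V$ is spanned by $(1,1)$. Let $p_{u,s}$ be the density of $\mathcal N((u,u)^\top,sI_2)$. Let $\pi(u,s)$ be a probability density on $[-\frac12,\frac12]\times[1,B^2]$, equal to a product of rescaled copies of the bump $\exp(-1/(1-x^2))$. Fix an integer $k\ge2$. Every partial derivative of $\pi$ is bounded in absolute value by a constant times $\pi^{1-1/k}$.

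Let $P'$ have density $\int p_{u,s}\,\pi\,du\,ds$. For $0\le\epsilon\le1$, apply to both coordinates the map

$$T_\epsilon(x)=x+\epsilon x^2+\epsilon^2x^3.$$

It satisfies $T_\epsilon'\ge2/3$ and $|T_\epsilon(x)|\ge3|x|/4$. If $Y'\sim P'$, then $T_\epsilon^{-1}(Y')$ has density

$$f_\epsilon(y)=T_\epsilon'(y_1)\,T_\epsilon'(y_2)\int p_{u,s}\big(T_\epsilon(y_1),T_\epsilon(y_2)\big)\,\pi\,du\,ds.$$

Each derivative in $\epsilon$ is bounded by $Ce^{-c|y|^2}$, uniformly in $\epsilon$. Taylor's formula gives, in $L^1(\mathbb R^2)$,

$$f_\epsilon=\sum_{l<k}\epsilon^l\int Q_l\,p_{u,s}\,\pi\,du\,ds+O(\epsilon^k).$$

Here $Q_0=1$, and each $Q_l$ is a symmetric polynomial in $(y_1,y_2)$ whose coefficients are smooth in $(u,s)$.

Put $x_\pm=(y_1\pm y_2)/\sqrt2$. Then $Q_l$ is even in $x_-$. By expansion in Hermite polynomials, $Q_lp_{u,s}$ is a finite combination of the derivatives $\partial_{x_+}^a\partial_{x_-}^{2b}p_{u,s}$, with coefficients smooth in $(u,s)$. These derivatives can be transferred to the parameters, since

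$$\partial_{x_+}p_{u,s}=-\tfrac1{\sqrt2}\,\partial_up_{u,s},\qquad\partial_{x_-}^2p_{u,s}=\big(2\partial_s-\tfrac12\partial_u^2\big)p_{u,s}.$$

Integrating by parts in $(u,s)$, we obtain a signed function $\pi_\epsilon$ on the same rectangle with

$$\Big\|f_\epsilon-\int p_{u,s}\,\pi_\epsilon\,du\,ds\Big\|_{L^1}\le C\epsilon^k,\qquad|\pi_\epsilon-\pi|\le C\epsilon\,\pi^{1-1/k}.$$

Where $\pi_\epsilon<0$, we have $\pi^{1/k}\le C\epsilon$, and hence $|\pi_\epsilon|\le C\epsilon^k$. The normalized positive part of $\pi_\epsilon$ therefore defines a law $P\in\mathcal P(B)$ within total variation distance $C\epsilon^k$ of $f_\epsilon$.

Take $\epsilon=n^{-2/k}$. Then $n\epsilon^k\to0$, so the coupling required for (A.12) exists with $T=T_\epsilon$. On the coupling event, the distance from $y'$ to the line through $y$ is $\epsilon$ times the residual norm in the linear regression, with intercept, of $Y_{1j}^2+\epsilon Y_{1j}^3$ on $Y_{1j}$.

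Since $P\to P'$ and all moments are uniformly bounded on $\mathcal P(B)$, the empirical moments converge in probability to those of $P'$. The residual norm, $\|y\|$ and $\|y'\|$ thus have positive finite limits. By (A.12), $\mathcal R_n\ge c_k\,n^{-4/k}$ for large $n$. As $k$ is arbitrary, (c) follows. □

**Proof of Corollary 1.** The map $\Gamma\mapsto Q_\Gamma$ is continuous for $W_2$ on a compact set. It is also injective. Indeed, the characteristic function of $Q_\Gamma$ determines $\int e^{\mathrm iad-zs^2/2}\,d\Gamma(d,s)$ for all real $a$ and all $z\ge a^2$. This function is entire in $z$, so it determines the joint characteristic function of $(d,s^2)$. The inverse map is therefore continuous.

Let $\Gamma^*$ be the law of $\lambda_P(\Delta_j-\mathbf E\Delta_j,\sigma_j)$. By Proposition 1(i), the empirical law of the pairs $(v^\top\hat Z_j,w^\top\hat Z_j)$ converges to $Q_{\Gamma^*}$ in $W_2$, in probability. Hence $\hat\Gamma\to\Gamma^*$. The first marginal of $\Gamma^*$ has an atom of mass greater than $1/2$ at $-\lambda_P\mathbf E\Delta_j$, so $\hat\delta$ converges in probability to this point.

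Let $j$ be a uniformly chosen gene. Since $\mu_P\in V$, both

$$v^\top\hat Z_j-\hat\delta-\lambda_Pv^\top Y_j\qquad\text{and}\qquad\mathrm{sd}(\hat Z_j)-\lambda_P\,\mathrm{sd}(Y_j)$$

tend to zero in probability. As $Y_j\sim P$ and $\mathrm{sd}(Y_j)>0$ almost surely, $\hat p_j-p_j\to0$ in probability. Boundedness gives the first assertion.

For a null gene, $p_j$ is uniform. The first assertion and the Glivenko–Cantelli theorem give, uniformly in $u\in[0,1]$,

$$\#\{j\text{ null}:\ \hat p_j\le u\}\le nu+o_P(n).$$

The Benjamini–Hochberg procedure rejects only $p$-values at most $\alpha D/n$. Taking $u=\alpha D/n$ completes the proof. □
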